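# Optimal low-rank approximation rates for fractional powers of Kronecker sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a positive definite Kronecker sum of $d\ge2$ Hermitian matrices, and let $\alpha>0$. If $c$ is a low-rank tensor, then $\mathcal A^{-\alpha}c$ can be approximated by a tensor whose ranks are $N$ times larger. We determine how small the error can be made, relative to $\lambda_{\min}(\mathcal A)^{-\alpha}\|c\|$, in the worst case over all such matrices. For fixed $\alpha$ and $d$, its exact order in the Tucker and tensor-train formats is $N^{\alpha/2-3/4}e^{-\pi\sqrt{2\alpha N}}$, uniformly in the ranks of $c$. For fixed CP rank, the same holds up to a factor $\log^2N$. Replacing $z^{-\alpha}$ on $[1,\infty)$ by a real exponential sum cannot give these bounds: every such sum loses a power of $N$.

## 1 Introduction

This paper concerns the linear system

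$$
\mathcal A^\alpha\operatorname{vec}(X)=\operatorname{vec}(C),\qquad 
\mathcal A=\bigoplus_{i=1}^dA_i=A_1\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes A_d. \tag{1}
$$

Here $\alpha>0$, $d\ge2$, the $A_i$ are Hermitian, and the smallest eigenvalue $\lambda_{\min}$ of $\mathcal A$ is positive. The main example is a discretized fractional Laplacian on a box. Its largest eigenvalue grows without bound under grid refinement, so we look for estimates that do not involve it. If $C$ has low rank and we allow ranks $N$ times larger, how well can $X$ be approximated?

For $\alpha=1$, bounds have been derived from exponential sums [7] and from Zolotarev numbers [1, 12]. Rational approximation also covers fractional powers when $d=2$ [9], and more general analytic kernels [15]. The Zolotarev estimates deteriorate as the condition number grows. For Lyapunov equations with unbounded coefficients, root-exponential decay was proved in [8].

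For $0<\alpha<1$ and any $d$, Casulli and Robol [4, Theorem 3.7] obtained the error $O(e^{-\frac\pi2\sqrt{\alpha N}})$ in the CP, Tucker and tensor-train (TT) formats. Their argument accepts any $N$-term exponential sum approximating $z^{-\alpha}$ on $[1,\infty)$. The sums of Braess and Hackbusch [3] give the exponent $\pi\sqrt{\alpha N}$. Darrow [5, Theorem 3.2] recently proved that the best sums have error $\exp(-\pi\sqrt{2\alpha N}+O(\log N))$, and this yields the strongest bound for (1) that we know of. His lower bound, however, applies only to exponential sums. Casulli and Robol observed much faster decay in the Tucker and TT formats, and asked whether other tools give better bounds there.

In this work we solve the worst-case problem for the tensors themselves. Put

$$
\rho_N=N^{\alpha/2-3/4}e^{-\pi\sqrt{2\alpha N}},
$$

and measure the Frobenius error relative to $\lambda_{\min}^{-\alpha}\|C\|_F$. With constants depending only on $\alpha$, we prove the following.

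- In the Tucker and TT formats, the error is $O(\sqrt d\,\rho_N)$, whatever the ranks of $C$ (Theorem 3.4).
- If $C$ has CP rank $r$, the error in the CP format is $O(d^3r\,\rho_N\log^2N)$ (Theorem 3.4).
- In all three formats, for every $d\ge2$ and all prescribed ranks, some system has error at least a constant times $\rho_N$ (Theorem 3.6).
- For large $N$, every real $N$-term exponential sum has uniform error at least a constant times $N^{1/4}(\log N)^{-1/2}\rho_N$ (Proposition 3.8).

So no improvement of the scalar approximation can give these upper bounds. For Tucker and TT we approximate the family of all exponentials by a subspace, and then compress the residual. For CP we remove the high frequencies from each exponential factor and adapt the quadrature nodes to $C$.

Section 2 develops the quadrature and the two constructions. Section 3 applies them to (1) and proves the lower bounds. Section 4 lists what remains open.

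## 2 Exponential sums

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$. Set

$$
g_x(\tau)=\exp(-xe^\tau),\qquad \mathcal I[h]=\frac1{\Gamma(\alpha)}\int_{\mathbb R}e^{\alpha\tau}h(\tau)\,d\tau .
$$

Then $g_xg_y=g_{x+y}$ and $\mathcal I[g_z]=z^{-\alpha}$, so a quadrature rule for $\mathcal I$ gives an exponential sum.

### 2.1 Sinc quadrature with a variable step

We combine the classical cotangent contour argument [14], tapered node spacing [13] and a Gaussian multiplier [11]. Darrow [5, Lemma 3.3] uses the contour argument with a linear node density. We need general Lipschitz densities.

A *density* is a function $\xi:\mathbb R\to\mathbb R$ with Lipschitz constant $\kappa$ whose infimum is sufficiently large in terms of $\kappa$. In particular, $\xi(\sigma)\le(1+|\sigma-\tau|)\xi(\tau)$. Constants in this subsection depend on $\kappa$, which in our applications depends only on $\alpha$.

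Define an entire function $\varphi$ by

$$
\varphi(0)=0,\qquad \varphi'(z)=\pi^{-1/2}\int_{\mathbb R}\xi(v)e^{-(z-v)^2}dv .
$$

The kernel has integral one for every complex $z$. Hence, for real $\tau$ and $|\theta|\le3$,

$$
\varphi'(\tau+i\theta)=\xi(\tau)+O(1),\qquad 
\varphi(\tau+i\theta)=\varphi(\tau)+i\theta\xi(\tau)+O(|\theta|). \tag{2}
$$

The zeros of $\sin\varphi$ in this strip are therefore real and simple. They are the *nodes* $\tau_k$, defined by $\varphi(\tau_k)=k\pi$. Write $\xi_k=\xi(\tau_k)$. For every interval $I$,

$$
\#\{k:\tau_k\in I\}=\frac1\pi\int_I\xi+O(1+|I|),\qquad 
\sum_{\tau_k\in I}\xi_k^{-1}\asymp1\quad\text{if }|I|=1. \tag{3}
$$

The entire functions

$$
p_k(z)=\frac{(-1)^k\sin\varphi(z)}{\varphi'(\tau_k)(z-\tau_k)}\,e^{-(z-\tau_k)^2}
$$

satisfy $p_k(\tau_l)=\delta_{kl}$. By (2), for real $\tau$ and $\theta\in\{1,3\}$,

$$
|p_k(\tau)|\lesssim e^{-(\tau-\tau_k)^2/2},\qquad 
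|p_k(\tau\pm i\theta)|\lesssim\xi_k^{-1}e^{\theta\xi_k}e^{-(\tau-\tau_k)^2/2}. \tag{4}
$$

**Lemma 2.1.** *Let $\theta\in\{1,3\}$, and let $h$ be analytic and bounded on $|\operatorname{Im}z|\le\theta$. Put $h^*(\sigma)=|h(\sigma+i\theta)|+|h(\sigma-i\theta)|$. For real $\tau$,*

$$
\Big|h(\tau)-\sum_kh(\tau_k)p_k(\tau)\Big|\lesssim\int_{\mathbb R} h^*(\sigma)e^{-\theta\xi(\sigma)}e^{-(\sigma-\tau)^2}d\sigma. \tag{5}
$$

*If $h$ also decays exponentially at both ends of the strip, then*

$$
\Big|\int_{\mathbb R}h-\sum_k\frac{\pi h(\tau_k)}{\varphi'(\tau_k)}\Big|\lesssim\int_{\mathbb R} h^*(\sigma)e^{-2\theta\xi(\sigma)}d\sigma. \tag{6}
$$

*Proof.* Apply the residue theorem to

$$
\frac{\sin\varphi(\tau)\,h(z)e^{-(z-\tau)^2}}{(z-\tau)\sin\varphi(z)}\qquad\text{and}\qquad h(z)\cot\varphi(z).
$$

Use rectangles with horizontal sides on $\operatorname{Im}z=\pm\theta$ and vertical sides through real zeros of $\cos\varphi$. By (2) and $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$, both $1/\sin\varphi$ and $\cot\varphi$ are uniformly bounded on the vertical sides. These sides contribute nothing in the limit.

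On the horizontal sides, $|\sin\varphi|\asymp e^{\theta\xi}$ and $\cot\varphi=\mp i+O(e^{-2\theta\xi})$. The first estimate gives (5). The second gives (6), since by Cauchy's theorem the constants $\mp i$ produce $\int_{\mathbb R}h$. ∎

### 2.2 Splitting an exponential by frequency

For $\omega\ge2$ define

$$
D_\omega(v)=\frac{\sin\omega v}{\pi v}e^{-v^2},\qquad U^\omega=g_1*D_\omega,\qquad\Delta^\omega=g_1-U^\omega .
$$

We have $\int|D_\omega(v)|e^{2|v|}dv\lesssim\log\omega$, and

$$
\chi(z):=\int_{\mathbb R} D_\omega(v)e^{zv}dv=\frac1{2\sqrt\pi}\int_{-\omega}^{\omega}e^{(z-i\eta)^2/4}d\eta .
$$

The last expression equals one if the integral is taken over all of $\mathbb R$. So for $z=a+i\zeta$ with $a$ bounded,

$$
|\chi(z)|\lesssim e^{-(|\zeta|-\omega)_+^2/4},\qquad|1-\chi(z)|\lesssim e^{-(\omega-|\zeta|)_+^2/4}. \tag{7}
$$

**Lemma 2.2.** *Fix $M\in\mathbb N+\frac12$, and put $m(s)=\omega^{-1/2}e^{-M|s-\log\omega|}$. The function $U^\omega$ is entire. With constants depending on $M$,*

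$$
\begin{aligned}
|U^\omega(s+i\theta)|&\lesssim m(s)e^{(3-\pi/2)\omega}+\mathbf 1_{s\le\log\omega},&&|\theta|\le3,\\
|\Delta^\omega(s+i\theta)|&\lesssim m(s)e^{(|\theta|-\pi/2)\omega}+e^{-\omega^2/4}\mathbf 1_{s\le\log\omega},&&|\theta|\le1 .
\end{aligned}
$$

*Proof.* By Mellin inversion, for any $a>0$,

$$
U^\omega(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=a}\Gamma(z)\chi(z)e^{-zv}dz .
$$

The same formula with $1-\chi$ represents $\Delta^\omega$ for $|\operatorname{Im}v|<\pi/2$. By (7), the first integral is entire in $v$.

On the lines $\operatorname{Re}z=\pm M$, Stirling's formula gives $|\Gamma(z)|\lesssim(1+|\zeta|)^{\pm M-1/2}e^{-\pi|\zeta|/2}$. For fixed real $q$ and $c>0$,

$$
\begin{aligned}
\int(1+|\zeta|)^qe^{c|\zeta|-(|\zeta|-\omega)_+^2/4}d\zeta&\lesssim\omega^qe^{c\omega},\\
\int(1+|\zeta|)^qe^{-c|\zeta|-(\omega-|\zeta|)_+^2/4}d\zeta&\lesssim\omega^qe^{-c\omega},
\end{aligned} \tag{8}
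$$

locally uniformly in $c$. Use the line $\operatorname{Re}z=M$ when $s>\log\omega$, and the line $\operatorname{Re}z=-M$ otherwise. Then (7) and (8) give the terms containing $m(s)$.

In the second case we cross the poles at $z=-j$, $0\le j<M$. They contribute $O(1+e^{Ms})$ to $U^\omega$ and $O(e^{-\omega^2/4}(1+e^{Ms}))$ to $\Delta^\omega$. Since $e^{Ms}=\omega^{M+1/2}m(s)$ in this case, the parts containing $e^{Ms}$ are absorbed in the terms already obtained. ∎

### 2.3 Approximating $z^{-\alpha}$ over $[1,\infty)$

Let $L$ be sufficiently large in terms of $\alpha$, and put

$$
\varepsilon=L^{-1/2}e^{-L},\qquad\delta=L^{-4}\varepsilon .
$$

Call a function $b$ *admissible* if $0\le b\le\log L$, $\int_{\mathbb R}b\le2L$, and $b$ has Lipschitz constant at most $1/\log L$. It will serve to add nodes where $C$ requires them. We use the density

$$
\pi\xi(\tau)=u+20\log\Big(1+\frac L{1+u}\Big)+b(\tau),\qquad u=(L+\alpha\tau)_+ . \tag{9}
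$$

Its Lipschitz constant $\kappa$ is bounded in terms of $\alpha$. Also $\pi\xi\ge20\log L-O(1)$, so $e^{-\xi}\lesssim L^{-6}$.

Set $W=e^{\alpha\tau-\pi\xi}$. Then $W\le e^{-L-b}(1+L/(1+u))^{-20}$ and $\xi\gtrsim1+u$. These inequalities give

$$
\xi^{-1/2}W\lesssim\varepsilon e^{-b},\qquad\xi^{-1}W\lesssim L^{-1/2}\varepsilon e^{-b},\qquad\sup We^{-\xi}+\int_{\mathbb R}We^{-\xi}\lesssim\delta. \tag{10}
$$

For the integral, treat the ranges $u=0$, $0<u\le L$ and $u>L$ separately.

Define the quadrature rule and its remainder by

$$
\mathcal Q[h]=\sum_kw_kh(\tau_k),\qquad w_k=\frac{\pi e^{\alpha\tau_k}}{\Gamma(\alpha)\varphi'(\tau_k)},\qquad\mathcal R=\mathcal I-\mathcal Q .
$$

We retain the nodes with indices in

$$
\mathcal K=\{k:\ -(L+\sqrt L)/\alpha\le\tau_k\le\log(4L)\}.
$$

By (3), the others satisfy

$$
\sum_{k\notin\mathcal K}w_k\,g_{1/2}(\tau_k)\lesssim e^{-L-\sqrt L}+L^\alpha e^{-2L}\lesssim\delta. \tag{11}
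$$

The last two terms of (9) have integral $O(L)$ over the retained range. So there is $K_1=K_1(\alpha)$ such that, for every admissible $b$,

$$
|\mathcal K|\le\frac{(L+\alpha\log L)^2}{2\alpha\pi^2}+K_1L .
$$

Given a large $N$, **we choose $L$ so that this upper bound equals $N-L$.** Then $L+\alpha\log L=\pi\sqrt{2\alpha N}+O(1)$, and

$$
|\mathcal K|\le N-L,\qquad L\asymp\sqrt N,\qquad\varepsilon/L\asymp\rho_N. \tag{12}
$$

For $x\ge\frac12$, let $\tau(x)$ solve $xe^\tau=\xi(\tau)$, and put $\omega_x=\xi(\tau(x))$. The slope of $\log\xi(\tau)-\tau$ lies in $[-\frac32,-\frac12]$. Moreover, $\xi\le L$ on $(-\infty,2\log L]$. Hence $\tau(x)$ is well defined, and

$$
\tfrac23|\log(x/y)|\le|\tau(x)-\tau(y)|\le2|\log(x/y)|,\qquad\omega_x\le L. \tag{13}
$$

For $\tau\le\tau(x)+1$, formula (9) gives $\xi(\tau)\le\omega_x+O(\log L)\lesssim\omega_x$. As $L$ is large, it follows that

$$
e^{-\omega_x^2/4}\le e^{-6\xi(\tau)}\qquad\text{for }\tau\le\tau(x)+1. \tag{14}
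$$

For $x,y\ge\frac12$, define

$$
U_x(\tau)=U^{\omega_x}(\tau+\log x),\qquad\Delta_x=g_x-U_x,
$$

$$
B_x(\tau)=e^{-\pi\xi(\tau)/2}\big(\xi(\tau)^{-1/2}e^{-4|\tau-\tau(x)|}+e^{-\xi(\tau)}\big),
$$

$$
\Lambda(x,y)=L^{-1/2}\varepsilon\,e^{-b(\tau(x))}e^{-|\log(x/y)|}+\delta .
$$

**Lemma 2.3.** *For $x,y\ge\frac12$ and real $\tau$:*

1. $e^{-3\xi(\tau)}|U_x(\tau\pm3i)|+e^{-\xi(\tau)}|\Delta_x(\tau\pm i)|+|\Delta_x(\tau)|\lesssim B_x(\tau)$;
2. $\mathcal I[B_xB_y]+\mathcal Q[B_xB_y]\lesssim\Lambda(x,y)$;
3. $|\mathcal I[\Delta_xg_y]|\lesssim\Lambda(x,y)$;
4. $|\mathcal R[g_{x+y}-\Delta_xg_y-g_x\Delta_y]|\lesssim\Lambda(x,y)$.

*Proof.* For item 1, apply Lemma 2.2 with a fixed $M\ge4\kappa+\alpha+6$. Its distance $|s-\log\omega|$ equals $|\tau-\tau(x)|$. Replacing $\omega_x$ by $\xi(\tau)$ in the main terms costs at most $e^{(4\kappa+1)|\tau-\tau(x)|}$. The remaining terms are covered by (14) and $3>1+\pi/2$.

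For item 2, observe that

$$
e^{\alpha\tau}B_xB_y\le\xi^{-1}We^{-4|\tau-\tau(x)|-4|\tau-\tau(y)|}+3We^{-\xi}.
$$

Now (10) and (13) bound $\mathcal I[B_xB_y]$. The logarithm of $e^{\alpha\tau}B_xB_y$ is uniformly Lipschitz, so (3) gives the same bound for $\mathcal Q[B_xB_y]$.

For item 3, write $\omega=\omega_x$. The Mellin representation of $\Delta^\omega$ gives

$$
\mathcal I[\Delta_xg_y]=\frac{x^{-\alpha}}{2\pi i\,\Gamma(\alpha)}\int_{\operatorname{Re}z=\alpha/2}\Gamma(z)\Gamma(\alpha-z)(1-\chi(z))(y/x)^{z-\alpha}dz .
$$

Move the contour to $\operatorname{Re}z=\alpha+\frac32$ if $y\le x$, and to $\operatorname{Re}z=-\frac32$ otherwise. On either line, the product of the gamma functions is $O((1+|\zeta|)^{\alpha-1}e^{-\pi|\zeta|})$. Estimating the integral and the residues by (7) and (8), we get

$$
|\mathcal I[\Delta_xg_y]|\lesssim x^{-\alpha}\big(\omega^{\alpha-1}e^{-\pi\omega}e^{-|\log(x/y)|}+e^{-\omega^2/4}\big).
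$$

Since $x^{-\alpha}\omega^\alpha=e^{\alpha\tau(x)}$, the claim follows from (10).

The function in item 4 is $U_xU_y-\Delta_x\Delta_y$. For the first product, use (6) with $\theta=3$ and then items 1 and 2. The decay required in (6) follows from Lemma 2.2. For the second product, items 1 and 2 bound $\mathcal I$ and $\mathcal Q$ separately. ∎

The next lemma is a local form of the upper bound in [5, Theorem 3.2], with the power of $L$ tracked.

**Lemma 2.4.** *Let $E(z)=\mathcal R[g_z]$. For $z\ge\frac12$,*

$$
|E(z)|\lesssim\varepsilon e^{-b(\tau(z))}+\delta,\qquad|E'(z)|\lesssim\varepsilon L/z .
$$

*For $z\ge1$, the exponential sum $f_N(z)=\sum_{k\in\mathcal K}w_kg_z(\tau_k)$ approximates $z^{-\alpha}$ with error $O(\varepsilon)$. The derivative of this error is $O(\varepsilon L/z)$.*

*Proof.* Split $g_z=U+\Delta$ as above, but at the frequency $2\omega_z$. As in Lemma 2.3(1),

$$
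e^{-6\xi}|U(\tau\pm3i)|+e^{-2\xi}|\Delta(\tau\pm i)|\lesssim\xi^{-1/2}e^{-\pi\xi}e^{-4|\tau-\tau(z)|}+e^{-6\xi}\mathbf 1_{\tau\le\tau(z)+1}.
$$

Apply (6) with $\theta=3$ for $U$ and $\theta=1$ for $\Delta$, and use (10). This bounds $E$. In $E'(z)=-\mathcal R[e^\tau g_z]$, the extra factor $e^\tau$ multiplies the estimate by $O(e^{\tau(z)})$, and $e^{\tau(z)}=\omega_z/z\le L/z$.

The omitted nodes are controlled by (11). For the derivative, also use $te^{-tz}\le(2/z)e^{-tz/2}$. ∎

### 2.4 Two more accurate separable approximations

Let $\mathcal H$ be the real Hilbert space with inner product $\langle f,h\rangle=\mathcal I[fh]$. In this space, $\langle g_x,g_y\rangle=(x+y)^{-\alpha}$.

**Theorem 2.5.** *There is a subspace $V\subset\mathcal H$ of dimension at most $N-L$ such that*

$$
\sup_{x\ge1/2}\operatorname{dist}(g_x,V)^2\lesssim L^{-1/2}\varepsilon .
$$

*Proof.* Take $b=0$ and $V=\operatorname{span}\{p_k:k\in\mathcal K\}$. Apply (5) to $U_x$ with $\theta=3$ and to $\Delta_x$ with $\theta=1$. By Lemma 2.3(1), and because $\log B_x$ is uniformly Lipschitz,

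$$
\Big|g_x(\tau)-\sum_kg_x(\tau_k)p_k(\tau)\Big|\lesssim\int B_x(\sigma)e^{-(\sigma-\tau)^2}d\sigma\lesssim B_x(\tau).
$$

By Lemma 2.3(2), the squared norm of this difference is $O(L^{-1/2}\varepsilon)$.

By (4), $\|p_k\|_{\mathcal H}\lesssim e^{\alpha\tau_k/2}$. The terms with $k\notin\mathcal K$ therefore have total norm

$$
O\big(e^{-(L+\sqrt L)/2}\log L+L^{1+\alpha/2}e^{-2L}\big)=O(\delta^{1/2}).\qquad∎
$$

For the second construction, put $U_x=g_x$ and $\Delta_x=0$ when $0\le x<\frac12$, and define

$$
F(x_1,\dots,x_d)=\sum_{k\in\mathcal K}w_k\prod_{i=1}^dU_{x_i}(\tau_k).
$$

This is a sum of at most $N$ products of univariate functions. Its error is of the size allowed by Lemma 2.4 only where three variables are comparable.

**Theorem 2.6.** *Let $d\le L$ and let $b$ be admissible. Let $x_1,\dots,x_d\ge0$, with at least two of them at least $\frac12$, and put $\Sigma=\sum_ix_i$. For $x_i\ge\frac12$, set*

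$$
b_i=b(\tau(x_i)),\qquad \nu_i=\#\{j\ne i:\ L^{-4}x_i\le x_j\le L^4x_i\}.
$$

*Then*

$$
|\Sigma^{-\alpha}-F|\lesssim\frac\varepsilon L+\varepsilon\sum_{i:\,x_i\ge1/2}e^{-b_i}\Big(\frac{\nu_i}{\sqrt L}+d\log L\cdot\mathbf 1_{\nu_i\ge2}\Big). \tag{15}
$$

*Proof.* Order the variables so that $x_1\ge x_2\ge\cdots$, and put $y_i=\Sigma-x_i\ge\frac12$. Indices attached to $\Delta$, $B$ or the first argument of $\Lambda$ are restricted to those with $x_i\ge\frac12$.

On the real line, $0\le g_x\le1$ and $|\Delta_x|\lesssim B_x\lesssim L^{-6}$. Since $d\le L$,

$$
\prod_iU_{x_i}=g_\Sigma-\sum_i\Delta_{x_i}g_{y_i}+O\Big(\sum_{i<j}B_{x_i}B_{x_j}\Big).
$$

Put $S(x,y)=\mathcal R[\Delta_xg_y]$ and $\Omega=E(\Sigma)-\sum_iS(x_i,y_i)$. By (11) and Lemma 2.3(2, 3),

$$
|\Sigma^{-\alpha}-F|\lesssim|\Omega|+\sum_i\Lambda(x_i,y_i)+\sum_{i<j}\Lambda(x_i,x_j)+d\delta .
$$

If $\nu_i=0$, then $e^{-|\log(x_i/y_i)|}\le dL^{-4}$. Likewise, a pair not counted by $\nu_i$ has $\Lambda(x_i,x_j)\lesssim\delta$. So all terms other than $|\Omega|$ are bounded by a constant times the right side of (15).

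To estimate $\Omega$, write the convolution defining $U_x$ as $\int D_{\omega_x}(v)g_{xe^{-v}}\,dv$. This gives

$$
S(x,y)=E(x+y)-\int_{\mathbb R}D_{\omega_x}(v)E(xe^{-v}+y)\,dv. \tag{16}
$$

*Case $\nu_1\ge2$.* We have $|\log((x_ie^{-v}+y_i)/\Sigma)|\le|v|$. Lemma 2.4, (13) and (16) give

$$
|\Omega|\lesssim d\log L\,\big(\varepsilon e^{-b(\tau(\Sigma))}+\delta\big).
$$

Since $x_1\le\Sigma\le Lx_1$, admissibility gives $b(\tau(\Sigma))=b_1+O(1)$. This proves (15) in this case.

*Case $\nu_1\le1$.* Now $z=\sum_{i\ge3}x_i\le dL^{-4}x_1$. For $i\ge3$, combine (16), the bound on $E'$, and $\int D_{\omega_{x_i}}=1+O(L^{-6})$, which follows from (7). We obtain

$$
|S(x_i,y_i)|\lesssim\varepsilon L\log L\,\frac{x_i}{x_1}+\varepsilon L^{-6}.
$$

By the same derivative bound, setting $z=0$ in $E(\Sigma)$, $S(x_1,x_2+z)$ and $S(x_2,x_1+z)$ changes each by $O(\varepsilon L\log L\cdot z/x_1)$. Consequently,

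$$
\Omega=E(x_1+x_2)-S(x_1,x_2)-S(x_2,x_1)+O(\varepsilon/L).
$$

By Lemma 2.3(4), the main term is $O(\Lambda(x_1,x_2))$, which has already been accounted for. ∎

## 3 Low-rank approximability

### 3.1 Low-rank tensor formats

An *unfolding* of a tensor is the matrix obtained by taking some of its indices as row indices and the rest as column indices. The *multilinear* (Tucker) rank lists the ranks of the $d$ unfoldings with a single row index. The *TT rank* lists those of the $d-1$ unfoldings with row indices $1,\dots,i$. The *CP rank* is the least number of rank-one tensors summing to the given tensor, and it bounds the rank of every unfolding.

Applying a sum of $N$ Kronecker products multiplies each of these ranks by at most $N$ [4, Section 3]. We also need the standard truncation estimate.

**Lemma 3.1** ([6] for Tucker, [10, Theorem 2.2] for TT). *Suppose the $i$-th unfolding of $X$ in the chosen format is within Frobenius distance $\eta_i$ of a matrix of rank at most $R_i$. Then $X$ is within $(\sum_i\eta_i^2)^{1/2}$ of a tensor whose ranks in that format are at most $R_i$.*

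Unitary changes of basis in the individual modes preserve all ranks and the Frobenius norm. We may therefore take the $A_i$ diagonal. Then

$$
X_{m_1\dots m_d}=(x_1+\dots+x_d)^{-\alpha}C_{m_1\dots m_d},
$$

where $x_i$ is the $m_i$-th eigenvalue of $A_i$. Adding scalar shifts with sum zero to the $A_i$ does not change $\mathcal A$.

### 3.2 Low-rank approximation in the positive definite case

In the next two lemmas, $\lambda_{\min}=1$, $\|C\|_F=1$, and $N$ is large.

**Lemma 3.2.** *If an unfolding of $C$ has rank at most $r$, then the same unfolding of $X$ is within $O(\rho_N)$ of a matrix of rank at most $Nr$.*

*Proof.* Write $C$ and $X$ for the unfoldings. After a shift, $X_{jl}=\langle g_{x_j},g_{y_l}\rangle C_{jl}$ with $x_j,y_l\ge\frac12$. Let $P$ be the orthogonal projector onto the space of Theorem 2.5, and put $q_x=g_x-Pg_x$. Then $X=Y+Z$, where

$$
Y_{jl}=\langle Pg_{x_j},Pg_{y_l}\rangle C_{jl},\qquad Z_{jl}=\langle q_{x_j},q_{y_l}\rangle C_{jl}.
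$$

The rank of $Y$ is at most $(N-L)r$.

Let $\eta=\sup_{x\ge1/2}\|q_x\|^2$. For vectors $u,v$, the matrix $(u_j\langle q_{x_j},q_{y_l}\rangle v_l)$ is a product of two matrices with Frobenius norms at most $\sqrt\eta\|u\|$ and $\sqrt\eta\|v\|$. Its nuclear norm is thus at most $\eta\|u\|\|v\|$. Summing over the singular value decomposition of $C$ gives $\|Z\|_*\le\eta\sqrt r$.

We finish with Stechkin's argument. For $m=\lfloor L\rfloor r$,

$$
\sum_{j>m}\sigma_j(Z)^2\le\sigma_{m+1}(Z)\|Z\|_*\le\frac{\|Z\|_*^2}{m}\le\frac{\eta^2}{\lfloor L\rfloor}\lesssim\frac{\varepsilon^2}{L^2}.
$$

Add the best rank-$m$ approximation of $Z$ to $Y$, and use (12). ∎

**Lemma 3.3.** *If $C$ has CP rank at most $r$ and $d^3r\log^2L\le L$, then $X$ is within $O(d^3r\rho_N\log^2L)$ of a tensor of CP rank at most $Nr$.*

*Proof.* Shift so that $x_1,x_2\ge\frac12$ and all $x_i\ge0$. Regard the numbers $|C_{m_1\dots m_d}|^2$ as a probability distribution on the indices. The entrywise product of $F$ and $C$ has CP rank at most $Nr$, and its squared distance from $X$ is $\mathbb E|\Sigma^{-\alpha}-F|^2$. It remains to choose $b$.

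Let $V_j$ have at most $r$ orthonormal columns spanning the mode-$j$ fibres of $C$. Let the measure $\ell_j$ place the leverage score $\|e_m^TV_j\|^2$ at the $m$-th eigenvalue of $A_j$. Every fibre $v$ satisfies $|v_m|^2\le\|e_m^TV_j\|^2\|v\|^2$. Hence, conditionally on all other indices, the law of $x_j$ is dominated by $\ell_j$.

The measure $\ell=\sum_j\ell_j$ has mass at most $dr$. Put $I_i=[L^{-4}x_i,L^4x_i]$. Applying the domination once, and then twice, gives

$$
\mathbb E[\nu_i\mid x_i]\le\ell(I_i),\qquad\mathbb E[\nu_i(\nu_i-1)\mid x_i]\le\ell(I_i)^2 .
$$

Set $p=dr\log L/L\le1$ and

$$
b(\tau)=\log\Big(1+\frac1p\int_{(0,\infty)}e^{-|\tau+\log x|/\log L}\,d\ell(x)\Big).
$$

This function is admissible; the integral condition follows from $\log(1+t)\le t$. For $x_i\ge\frac12$, (13) gives $0\le\tau(x_i)+\log x_i\le\log L$, and so $\ell(I_i)\le e^5p\,e^{b_i}$. Restricting the expectations to $x_i\ge\frac12$, we obtain

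$$
\mathbb E[e^{-2b_i}\nu_i^2]\lesssim p,\qquad\mathbb E[e^{-2b_i}\mathbf 1_{\nu_i\ge2}]\lesssim p^2 .
$$

Theorem 2.6 and the triangle inequality now bound the error by a constant times

$$
\frac\varepsilon L+\varepsilon d\Big(\sqrt{p/L}+dp\log L\Big)\lesssim d^3r\log^2L\cdot\frac\varepsilon L .\qquad∎
$$

**Theorem 3.4.** *For every $\alpha>0$ there is a constant $K=K(\alpha)$ with the following property. Let $X$ solve (1), with $A_i$ Hermitian and $\lambda_{\min}>0$, and let $N\ge1$.*

- *If $C$ has multilinear rank at most $(r_1,\dots,r_d)$, there is $X_N$ of multilinear rank at most $(Nr_1,\dots,Nr_d)$ with*
$$
\|X-X_N\|_F\le K\min\{d,N\}^{1/2}\,\rho_N\,\lambda_{\min}^{-\alpha}\|C\|_F .
$$
- *If $C$ has TT rank at most $(r_1,\dots,r_{d-1})$, there is $X_N$ of TT rank at most $(Nr_1,\dots,Nr_{d-1})$ satisfying the same bound.*
- *If $C$ has CP rank at most $r$, there is $X_N$ of CP rank at most $Nr$ with*
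$$
\|X-X_N\|_F\le K\min\{d^3r\log^2(N+1),\,N^{1/2}\}\,\rho_N\,\lambda_{\min}^{-\alpha}\|C\|_F .
$$

*Proof.* Scale so that $\lambda_{\min}=\|C\|_F=1$. For $N$ bounded in terms of $\alpha$, take $X_N=0$.

For larger $N$, the matrix $f_N(\mathcal A)$ from Lemma 2.4 is a sum of at most $N$ Kronecker products. As in [4], applying it to $C$ gives error $O(\varepsilon)=O(N^{1/2}\rho_N)$ in every format.

Lemmas 3.1 and 3.2 give $O(\sqrt d\,\rho_N)$ for Tucker and TT. Lemma 3.3 gives the remaining CP bound when $d^3r\log^2L\le L$. When that condition fails, the bound follows from the estimate $O(\varepsilon)$. ∎

### 3.3 Lower bounds

The exponent $\pi\sqrt{2\alpha N}$ also occurs in Widom's eigenvalue asymptotics for Hankel moment matrices [16]. To obtain the power of $N$ as well, we use the functions $p_k$ as a dual system.

**Lemma 3.5.** *For all large $N$ there are $n\ge N+\sqrt N$ points $x_k\in[1,e^{O(\sqrt N)}]$ and positive weights $\mu_k$ with sum one, such that the $n\times n$ matrix*

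$$
G_{kl}=\sqrt{\mu_k\mu_l}\,(x_k+x_l)^{-\alpha}
$$

*has smallest eigenvalue $\gtrsim N^{-1/4}\rho_N$. In particular, its Frobenius distance from the matrices of rank at most $N$ is $\gtrsim\rho_N$. The points in any interval $[x,ex]$ have total weight $O(N^{-1/2})$.*

*Proof.* Let $T=\pi\sqrt{2\alpha N}+K_2$. On $I=[0,(T-\sqrt T)/\alpha]$ use the density

$$
\pi\xi(\tau)=u-\alpha\log(T/u),\qquad u=T-\alpha\tau,
$$

and extend it by constants outside $I$. Its Lipschitz constant is bounded in terms of $\alpha$, and $\xi\asymp u\ge\sqrt T$ on $I$.

By (3), $I$ contains $n=T^2/(2\alpha\pi^2)+O(T)$ nodes. A sufficiently large $K_2=K_2(\alpha)$ thus ensures $n\ge N+\sqrt N$. For these nodes put $x_k=e^{\tau_k}$. Then

$$
x_k^\alpha\,\xi_k^{1-\alpha}e^{\pi\xi_k}\asymp e^TT^{-\alpha}(T-\alpha\tau_k)\le\Theta:=T^{1-\alpha}e^T. \tag{17}
$$

Let $\psi(\zeta)=\Gamma(\frac\alpha2+i\zeta)\Gamma(\frac\alpha2-i\zeta)/\Gamma(\alpha)$, which is positive for real $\zeta$. Fourier inversion of the beta integral gives

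$$
G^0_{kl}:=(x_k+x_l)^{-\alpha}=\frac{(x_kx_l)^{-\alpha/2}}{2\pi}\int_{\mathbb R}\psi(\zeta)e^{i\zeta(\tau_k-\tau_l)}d\zeta .
$$

With $\hat p_k(\zeta)=\int p_k(\tau)e^{-i\zeta\tau}d\tau$, define

$$
H_{kl}=\frac{(x_kx_l)^{\alpha/2}}{2\pi}\int_{\mathbb R}\frac{\hat p_k(\zeta)\hat p_l(-\zeta)}{\psi(\zeta)}\,d\zeta .
$$

For real vectors $a,c$, the function $h=\sum_la_lx_l^{\alpha/2}p_l$ satisfies $c^Ta=\sum_kc_kx_k^{-\alpha/2}h(\tau_k)$. Fourier inversion and Cauchy–Schwarz yield

$$
(c^Ta)^2\le(c^TG^0c)(a^THa). \tag{18}
$$

We now bound $H$. Shift the contour defining $\hat p_k$ to $\operatorname{Im}\tau=\pm\theta$ and use (4). For real $\zeta$, $|\gamma|\le2$ and $\theta\in\{1,3\}$, this gives

$$
|\hat p_k(\zeta+i\gamma)|\lesssim\xi_k^{-1}e^{\gamma\tau_k}e^{\theta(\xi_k-|\zeta|)} .
$$

The function $1/\psi$ is entire, and $|1/\psi(\zeta+i\gamma)|\lesssim(1+|\zeta|)^{1-\alpha}e^{\pi|\zeta|}$.

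Move the contour in $H_{kl}$ to the line $\gamma=\pm2$ on which $\gamma(\tau_k-\tau_l)\le0$. Put $\bar\xi=(\xi_k+\xi_l)/2$. Use $\theta=1$ for $|\zeta|\le\bar\xi$ and $\theta=3$ otherwise. Since $2<\pi<6$, we obtain

$$
|H_{kl}|\lesssim\frac{(x_kx_l)^{\alpha/2}\,\bar\xi^{1-\alpha}e^{\pi\bar\xi}}{\xi_k\xi_l}\,e^{-2|\tau_k-\tau_l|}\lesssim\frac{\Theta}{\xi_k\xi_l}\,e^{-|\tau_k-\tau_l|}.
$$

The second step uses (17) and $1\le\bar\xi/\sqrt{\xi_k\xi_l}\le1+|\tau_k-\tau_l|$.

By (3) and $2|a_ka_l|\le a_k^2+a_l^2$, it follows that $a^THa\lesssim\Theta\sum_ka_k^2/\xi_k$. Taking $a_k=\xi_kc_k$ in (18) gives

$$
c^TG^0c\gtrsim\Theta^{-1}\sum_k\xi_kc_k^2 .
$$

Finally, set $\mu_k=1/(Z\xi_k)$, where $Z=\sum_k\xi_k^{-1}\asymp T$. The smallest eigenvalue of $G$ is then $\gtrsim(\Theta Z)^{-1}\asymp N^{-1/4}\rho_N$. The statement about the weights follows from (3). ∎

**Theorem 3.6.** *For every $\alpha>0$ there is $c_\alpha>0$ with the following property. Fix $d\ge2$, $N\ge1$, one of the three formats, and any positive rank bounds. There are positive diagonal matrices $A_i$ and a nonzero $C$ within these rank bounds such that*

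$$
\|X-Y\|_F\ge c_\alpha\,\rho_N\,\lambda_{\min}^{-\alpha}\|C\|_F
$$

*for every $Y$ whose ranks are at most $N$ times the prescribed bounds.*

*Proof.* It suffices to treat large $N$, since an example for one value of $N$ also serves for all smaller values. Let $r$ be the prescribed rank for CP, $\min\{r_1,r_2\}$ for Tucker, and $r_1$ for TT. With the data of Lemma 3.5, take

$$
A_1=A_2=\operatorname{diag}(x_k)\otimes I_r,\qquad C=r^{-1/2}\big(\sqrt{\mu_k\mu_l}\big)_{kl}\otimes I_r .
$$

Let the other modes have size one, with $A_i=0$. Small shifts with sum zero make every $A_i$ positive.

Then $\lambda_{\min}\ge1$, $\|C\|_F=1$, and $C$ satisfies the rank bounds. Moreover, $X=r^{-1/2}G\otimes I_r$. Every competitor $Y$ is a matrix of rank at most $Nr$. By the Eckart–Young theorem,

$$
\|X-Y\|_F^2\ge(n-N)\,\lambda_{\min}(G)^2\gtrsim\rho_N^2 .\qquad∎
$$

Inverting the bounds of Theorems 3.4 and 3.6 gives the required ranks.

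**Corollary 3.7.** *Fix $\alpha>0$ and $d\ge2$. In the Tucker and TT formats, the least $N$ that guarantees error $t\,\lambda_{\min}^{-\alpha}\|C\|_F$ for all systems (1) is*

$$
\frac1{2\alpha\pi^2}\Big(\log\tfrac1t+\big(\alpha-\tfrac32\big)\log\log\tfrac1t+O(1)\Big)^2,\qquad t\to0 .
$$

*For fixed CP rank, the same holds with $O(\log\log\log\frac1t)$ in place of $O(1)$. The constants may depend on $d$, and for CP also on the rank.*

### 3.4 Connection with exponential sums and rational approximations

When $\lambda_{\min}=1$, the worst-case error of the approximant $Q(\mathcal A)\operatorname{vec}(C)$ is $\sup_{z\ge1}|z^{-\alpha}-Q(z)|$, already for rank-one $C$. We show that for an exponential sum $Q$ this exceeds the bounds of Theorem 3.4, when $d$ and $r$ are fixed and $N$ is large.

We use an inequality of Borwein and Erdélyi [2]. If $f$ is a real linear combination of $m$ real exponentials and $a<z<a'$, then

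$$
|f'(z)|\le\frac{2m}{\min\{z-a,\,a'-z\}}\max_{[a,a']}|f| .
$$

**Proposition 3.8.** *For $N$ large in terms of $\alpha$, every $N$-term exponential sum $Q$ with real coefficients and exponents satisfies*

$$
\sup_{z\ge1}|z^{-\alpha}-Q(z)|\gtrsim N^{1/4}(\log N)^{-1/2}\rho_N .
$$

*Proof.* Put $J(z)=z^{-\alpha}-Q(z)$ and $\eta=\sup_{z\ge1}|J(z)|$. We may assume $\eta\le N^{1/2}\rho_N$. Apply the quoted inequality to $f_N-Q$ on $[1,2z-1]$, and use Lemma 2.4. This gives $|J'(z)|\lesssim N^{3/2}\rho_N/z$ for $z\ge2$.

Take the points and weights of Lemma 3.5 for $N+\lceil\sqrt N\rceil$ in place of $N$. This changes $\rho_N$ by a bounded factor. Put $m_k=\lfloor\log x_k/(2\log N)\rfloor$, and define

$$
R_{kl}=J(\max\{x_k,x_l\})\,\mathbf 1_{|m_k-m_l|\ge2}.
$$

Each value of $m_k$ contributes at most two to the rank of $R$. So this rank is $O(\sqrt N/\log N)$, which is at most $\sqrt N$. The matrix $(Q(x_k+x_l))$ has rank at most $N$. Lemma 3.5 therefore gives

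$$
\rho_N^2\lesssim\sum_{k,l}\mu_k\mu_l\,|J(x_k+x_l)-R_{kl}|^2 .
$$

If $|m_k-m_l|\ge2$, the two points differ by a factor of at least $N^2$. The derivative bound then shows that the difference inside the modulus is $O(N^{-1/2}\rho_N)$. The other pairs have total weight $O(N^{-1/2}\log N)$. Thus

$$
\rho_N^2\lesssim\eta^2N^{-1/2}\log N+\rho_N^2/N,
$$

and the claim follows. ∎

This answers the question in [4] about better Tucker and TT bounds, for estimates that are uniform in the spectrum. The best exponential sums can be beaten by a power of $N$, but the exponent $\pi\sqrt{2\alpha N}$ cannot be improved. Geometric rates, such as those obtained by rational approximation in [1, 9, 12, 15], require additional information, for example a bounded condition number.

## 4 Conclusions and outlook

For every $\alpha>0$ and fixed $d\ge2$, we have found the exact order of the worst-case error for (1) in the Tucker and TT formats. For fixed CP rank we have found it up to a factor $\log^2N$, and we do not know whether some logarithmic factor is necessary when $d\ge3$.

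We also do not know the optimal dependence on $d$, or on $r$ in the CP bound. Our approximants depend on $C$, and we have not optimized the constants or tested the constructions numerically. Whether the gain over exponential sums is visible at moderate accuracy remains to be studied.
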